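# From Loss Curves to the Epiplexity of Frozen Models: One-Way Functions Separate a Constant Gap from a Linear One

Claude

*Autonomous unpublished manuscript*

## Abstract

Does the area under a loss curve, above its final value, pay for a model of the data? Does it pay for a model that runs quickly? Finzi et al. (2026) use this area to estimate epiplexity, and note that neither claim is proved. We answer both questions for i.i.d. data with a prior on the data distribution, for learners whose final held-out loss is essentially Bayes optimal, and for *frozen* models, which score each example separately. All bounds hold in expectation over the prior, and programs may read a string that depends on the prior but not on the distribution drawn from it.

With unbounded computation, the area $A$ after $N$ examples is an achievable information rate at an extra loss of $3A/N$. This holds for every finite alphabet, and for any constant below $2$ in place of $3$ no multiple of $A$ suffices. It follows that the epiplexity of $n$ examples is at most $4$ times the area after $2n$ examples, up to a logarithmic term.

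For efficiently samplable sources, this last bound holds in polynomial time if and only if non-uniform, infinitely-often one-way functions do not exist. If they exist, we construct a source and an efficient learner for which epiplexity exceeds the area by a factor $\Omega(n)$, the largest order possible.

## 1 Introduction

Epiplexity is the length of the program in the best time-bounded two-part code for a dataset (Finzi et al., 2026). To use it for data selection one has to measure it. The cheapest measurement is the *prequential estimate*: train a model and take the area between its loss curve and its final loss.

Finzi et al. (2026, Section 4.1) point out two gaps in the argument for this estimate. The area is a difference of two code lengths, so it need not be the length of any code. And even if a program of that length exists, it may be slow. Later work on model compression still treats the area as a heuristic with no decoder behind it (Qiu et al., 2026).

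We determine how far these gaps can be closed. Some condition on the learner is needed, since a learner that ignores its data has area zero. We ask that its final loss be essentially the best possible for its sample size. This loss may still be far above the entropy of the data.

1. **Without a time bound, the area is an achievable rate.** A distilled model keeps at most $A$ bits of information about the training set, and its loss is within $3A/N$ of the Bayes loss. The threshold for this extra loss is $2A/N$ (Theorem 1). Apart from logarithmic terms, the worst-case ratio of the frozen epiplexity of $n$ examples to the area after $N>n$ examples is $\Theta(N/(N-n))$ (Theorem 2).

2. **With one-way functions, the area can be too small by a factor of order $n$.** An efficient learner has area $A$ after $2n$ examples, yet polynomial-time frozen models need $\Omega(nA)$ bits to achieve even half of its improvement. Frozen epiplexity is equally large, and no source does worse (Theorem 4).

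3. **One-way functions are the only obstruction.** If they do not exist even in the non-uniform, infinitely-often sense, then every efficient source has polynomial-time frozen epiplexity at most $4A$ plus a logarithmic term (Theorem 5).

The upper bounds on epiplexity give programs access to a string that depends on the prior. The lower bounds hold for every such string.

## 2 Background

### 2.1 Loss Curves

A *source* draws a parameter $\theta$ from a prior, and then draws examples $Z_1,Z_2,\dots$ independently from $P_\theta$. Parameters and examples range over finite sets. We write $Z^m=(Z_1,\dots,Z_m)$, and $Z$ for a fresh example. Logarithms are in base 2.

A *learner* maps each $Z^m$ to a distribution on examples. Let $L_m$ be its expected log loss on $Z$. The least possible value is $h_m=\mathrm H(Z\mid Z^m)$, which is nonincreasing in $m$ and is attained by the Bayes predictor. The two areas are

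$$\widehat A_N=\sum_{m=0}^{N-1}(L_m-L_N),\qquad A_N=\sum_{m=0}^{N-1}(h_m-h_N)=\mathrm H(Z^N)-Nh_N .$$

The final loss is a held-out loss, as in the i.i.d. experiments and the scaling-law analysis of Finzi et al. (2026, Appendices B.1 and B.3). Since $L_m\ge h_m$,

$$A_N\le \widehat A_N+N(L_N-h_N). \tag{1}$$

We call a learner *accurate at $N$* if $L_N\le h_N+1/N$. For such a learner, $A_N\le\widehat A_N+1$.

### 2.2 Epiplexity of Frozen Models

Fix a universal prefix-free machine. A *$T$-time model* is a program $Q$ that exactly samples and evaluates a distribution on single examples in time $T$. We allow $T=\infty$. The loss of $Q$ is $L_\theta(Q)=\mathbb E_{Z\sim P_\theta}\log 1/Q(Z)$.

**Definition (Frozen epiplexity).** For real $t>0$, let

$$\mathrm{MDL}_T(t)=\min_Q\,\{|Q|+t\,L_\theta(Q)\},$$

where $Q$ ranges over $T$-time models. Let $\mathrm S_T(t)$ be the length of the shortest minimizer. Both quantities depend on $\theta$, and we bound their expectations.

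For integer $t$, this is the epiplexity of $Z^t$ over the class of product models, which is the class that the estimators of Finzi et al. search. Their general definition also admits models that learn while they read the dataset. Such a program need not contain trained weights at all, and our results do not address that class.

Programs may read a *side string* $w$, as in the conditional epiplexity of Finzi et al. (2026, Section 3). The string may depend on the source and the sample sizes, but not on $\theta$. It plays the part of the architecture and the training code.

### 2.3 One-Way Functions

A family of sources indexed by $\lambda$ is *efficient* if circuits of size $\mathrm{poly}(\lambda)$ sample $\theta$ and sample $Z$ given $\theta$.

We say that *one-way functions exist* if some polynomial-size circuit family is one-way against all polynomial-size circuits as $\lambda\to\infty$ along an infinite set $\Lambda$. The assumption of Finzi et al. is the special case of a uniform family with $\Lambda=\mathbb N$. We use two standard facts.

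**Fact 1 (Håstad et al., 1999).** If one-way functions exist, then for $\lambda$ in an infinite set, again called $\Lambda$, there are pseudorandom generators $G:\{0,1\}^\lambda\to\{0,1\}^g$ secure against polynomial-size circuits. Every polynomially bounded $g$ is obtained by iterating one circuit, whose description has at most $\lambda^k$ bits for a fixed $k$. In the special case above, $G$ is uniform and $\Lambda=\mathbb N$.

**Fact 2 (Impagliazzo and Luby, 1989).** Suppose one-way functions do not exist. If a circuit of size $s$ samples a pair $(X,Y)$ and $\eta>0$, then there is a randomized circuit $D$ of size $\mathrm{poly}(s,1/\eta)$ such that $(X,D(X))$ is within total variation $\eta$ of $(X,Y)$.

The polynomial in Fact 2 is the same for all circuits. Otherwise a sequence of counterexamples, padded to size at least $1/\eta$, would be distributionally one-way, and Impagliazzo and Luby turn such a family into a one-way function.

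## 3 The Area Is an Achievable Rate for Unbounded Observers

A *summary* is a finite-valued randomized function $W$ of the training set $Z^N$. Its *rate* is $\mathrm I(W;Z^N)$ and its *loss* is $\mathrm H(Z\mid W)$. In a two-part code, rate converts to program length at logarithmic cost (Lemma 10).

**Theorem 1.**

**(a)** For every source and every $N\ge1$, some summary has rate at most $A_N$ and loss at most $h_N+3A_N/N$.

**(b)** For every source, $N\ge1$ and $c>2$, some summary has rate at most $\frac{c}{c-2}A_N$ and loss at most $h_N+cA_N/N$.

**(c)** For every $c<2N/(N+1)$ and every $C$, there is a source on which loss at most $h_N+cA_N/N$ requires rate greater than $CA_N$.

*Proof: see Appendices A.1 and A.2.*

No constant depends on the vocabulary, the length of an example or the range of the loss. The coefficient $1$ on the rate in (a) is optimal. If every example is the same uniform $b$-bit string, then $A_N=b$, and loss $3b/N$ requires rate $(1-3/N)b$.

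**Distillation limits memorization.** The summary is a list of independent samples from a Bayes teacher trained on $M\le N$ examples. The teacher may have memorized far more than $A_N$ bits. We show that $m$ of its samples reveal at most

$$A_{M-1}+m\,(A_M-A_{M-1})$$

bits about its training set. The student is the optimal predictor for these synthetic samples, which in general differs from the Bayes learner for real data.

**Theorem 2.** For every source and all integers $1\le n<N$, there is a side string for which

$$\mathbb E\,\mathrm S_\infty(n)\le\frac{N+2n}{N-n}\,A_N+\frac{N}{N-n}\,O\big(\log(A_N+2)\big).$$

Conversely, for $2\le n\le N$ and $\gamma>0$, there are sources with arbitrarily large $A_N$ such that, for every side string,

$$\mathbb E\,\mathrm S_\infty(n)\ge(1-\gamma)\max\Big\{1,\frac{n}{N+1-n}\Big\}A_N .$$

*Proof: see Appendix A.3.*

At $N=2n$ the factor is $4$, while at $N=n$ no constant factor works. This matters for measurement, because the compute-optimal prequential procedure trains on at most $n$ examples under the assumptions of Finzi et al. (2026, Appendix B.4). A constant-factor guarantee requires training past the size of the dataset being assessed.

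**Averaging over dataset sizes gives a sharp two-sided comparison.** Let $\tau$ be independent of the source, with $\Pr[\tau>t]=n/t$ for $t\ge n$.

**Theorem 3.** For every source and every integer $n\ge1$, put $\bar A=\mathbb E A_{\lfloor\tau\rfloor}$. There is a side string for which

$$\bar A\le\mathbb E\,\mathrm S_\infty(\tau)\le\frac{e}{e-1}\,\bar A+O\big(\log(\bar A+2)\big).$$

Neither of the constants $1$ and $e/(e-1)$ can be improved uniformly in $n$.

*Proof: see Appendix A.4.*

## 4 The Area and Computationally Bounded Observers

### 4.1 One-Way Functions Create a Linear Gap

Let $\theta$ be a $d\times d$ table with an empty diagonal, whose other entries are independent uniform strings of $\ell=4\lambda$ bits. To generate an example, draw a uniform index $i$, a uniform string $s\in\{0,1\}^\ell$ and a uniform binary $\lambda\times\ell$ matrix $B$. Output

$$Z=\Big(i,\ \ (\theta_{ij})_{j\ne i},\ \ (\theta_{ji}\oplus s)_{j\ne i},\ \ B,\ \ G(Bs)\Big). \tag{2}$$

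An example therefore shows one row, one masked column and a long pseudorandom *tag*.

Any row meets every other column. A learner holding one row can thus unmask $s$ and predict the tag, so its loss drops almost immediately. After that the curve is nearly flat, because each further example reveals only a small part of the table. The area is about twice the tag length.

An unbounded model can recognize tags by inverting $G$, and needs none of the table. An efficient frozen model must know enough about most columns to unmask $s$, which costs about as much as a whole row. The learner also holds such a row, but the bits it paid for that row lie *below* its final loss.

**Theorem 4.** Suppose one-way functions exist, and let $n=n(\lambda)\ge2$ be polynomially bounded. There are an efficient source, a polynomial-size learner accurate at $2n$, and a polynomial $T_0$ with the following property. For every polynomial $T\ge T_0$, all large $\lambda\in\Lambda$ and every side string,

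$$\mathbb E\,\mathrm S_T(n)\ \ge\ \frac{n}{100}\,\big(\widehat A_{2n}+\lambda\big).$$

The same lower bound holds for $\mathbb E|Q_\theta|$ whenever $T$-time models $Q_\theta$ have mean loss at most $(L_0+L_{2n})/2$.

The order $n$ is optimal. For any source, if a learner is accurate at $2n$ and its initial predictor is a $T$-time model $Q_0$, then $\mathbb E\,\mathrm S_T(n)\le 2n(\widehat A_{2n}+1)+2|Q_0|$.

*Proof: see Appendix A.5.*

This learner predicts exactly as the Bayes learner does once it has seen two different indices. The gap therefore does not come from structure that it failed to learn.

### 4.2 Without One-Way Functions the Gap Is Constant

**Theorem 5.** Suppose one-way functions do not exist. For every efficient source and every polynomially bounded $n$, there are a polynomial $T_0$ and polynomial-length side strings such that, for all $T\ge T_0$,

$$\mathbb E\,\mathrm S_T(n)\le 4A_{2n}+O(\log\lambda).$$

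By (1), $A_{2n}$ can be replaced by $\widehat A_{2n}$ for any learner accurate at $2n$.

*Proof: see Appendix A.6.*

Taking $n=\lambda$ in Theorem 4 shows that the conclusion of Theorem 5 is equivalent to the nonexistence of one-way functions, in the sense of Section 2.3.

## 5 Additional Related Work

Prequential measures of the information in a network appear in Blier and Ollivier (2018) and Zhang et al. (2020). Donoway et al. (2026) study $\widehat A_N$ under the name excess description length. Yang et al. (2026) bound a parameter code length by the prequential regret, which subtracts the loss of the fitted model on its own training data. That quantity can be far larger than the held-out area. On the lookup table of Appendix A.2, the Bayes predictor has regret about $Nb$ and area about $N^2b/(2K)$.

Describing a student through samples from a teacher is the idea of requential coding (Qiu et al., 2026). Finzi et al. (2026, Appendix B.2) relate it to the area by assuming that the teacher is close to the true distribution and that synthetic data trains the student as real data does. Theorem 1 needs neither assumption. Barron and Cover (1991) and Jeon and Van Roy (2024) relate two-part codes and rate–distortion functions to loss above the *true entropy*. Theorem 3 belongs to that line of work, and its lower bound is their standard argument.

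The area $A_{M-1}$ equals the dual total correlation of $Z^M$ (Han, 1978). Austin (2020) shows that a measure with small dual total correlation is a mixture of nearly product measures, with mixing information at most that correlation. His approximation is in transportation distance and requires the correlation to be small compared with $M$. Theorem 1 controls log loss on fresh data at every value of the correlation. The first step of Lemma 6 is the effect of conditioning on dual total correlation, used by Austin (2018). The second bounds a leave-one-out information of the kind studied by Raginsky et al. (2016). The exponential weights and the constant $e/(e-1)$ are borrowed from the ski-rental problem (Karlin et al., 1994).

One-way functions are known to govern time-bounded symmetry of information for strings (Longpré and Watanabe, 1995; Hirahara et al., 2023). Theorem 4 must rule out every substitute model, and must do so on data that an efficient learner predicts optimally. Its leakage argument follows bounded-storage and big-key cryptography (Maurer, 1992; Bellare et al., 2016). The last step of Theorem 5 adapts coding with shared randomness (Lu et al., 2022).

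## 6 Discussion

The two gaps in the prequential argument have different answers. For an accurate learner, the information-theoretic gap closes with small constants. The computational gap closes exactly when one-way functions do not exist, and otherwise it reaches the largest possible order.

These results do not show that networks trained by gradient descent are accurate. For them, the term $N(L_N-h_N)$ in (1) remains. We also leave open the least $c$ for which rate $A_N$ always suffices for loss $h_N+cA_N/N$. Theorem 1 places it between $2$ and $3$.

## Appendix Outline

Appendix A.1 analyzes distillation. Appendices A.2–A.4 prove Theorems 1–3. Appendix A.5 proves the lower bound for bounded observers, and Appendix A.6 proves its converse.

## Appendix A. Proofs

Put $\delta_s=h_{s-1}-h_s\ge0$ and $a_s=s\delta_s$. Then $A_N=\sum_{s=1}^N a_s$ and $A_0=0$.

### A.1 Distillation reveals little about the training set

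Fix $M\ge1$. Given $Z^M$, draw $V_1,V_2,\dots$ independently from the Bayes predictor $\Pr[Z=\cdot\mid Z^M]$, using fresh randomness. Put $f_M(j)=\mathrm I(V^j;Z^M)$. If $M\le N$, this is the rate of the summary $V^j$.

**Lemma 6.** For all $j\ge0$,

$$f_M(j)\le A_{M-1}+j\,a_M,\qquad \mathrm H(Z\mid V^j)=h_M+f_M(j+1)-f_M(j).$$

*Proof.* Let $Z_{-i}$ be $Z^M$ with $Z_i$ removed. The chain rule and exchangeability give

$$\mathrm H(Z^M\mid V^j)\ge\sum_{i=1}^M \mathrm H(Z_i\mid Z_{-i},V^j)=Mh_{M-1}-\sum_{i=1}^M \mathrm I(Z_i;V^j\mid Z_{-i}).$$

Since $\mathrm H(Z^M)-Mh_{M-1}=A_{M-1}$, it follows that

$$f_M(j)\le A_{M-1}+\sum_{i=1}^M \mathrm I(Z_i;V^j\mid Z_{-i}).$$

Each pair $(Z^M,V_r)$ has the law of $(Z^M,Z)$, so subadditivity gives $\mathrm H(V^j\mid Z_{-i})\le jh_{M-1}$. Conditional independence gives $\mathrm H(V^j\mid Z^M)=jh_M$. Each of the $M$ summands is therefore at most $j\delta_M$, which proves the first claim.

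Given $Z^M$, the real example $Z$ follows the Bayes predictor and is independent of $V^j$. Hence $(V^j,Z)$ has the law of $V^{j+1}$. The second claim now follows from $\mathrm H(V^j)=jh_M+f_M(j)$. ∎

**Lemma 7.** Let $f\ge0$ be linear between consecutive integers, with $f(0)=0$. For real $t,m\ge1$, some integer $0\le j<m$ satisfies

$$f(j)+t\big(f(j+1)-f(j)\big)\le\frac{f(m)}{1-e^{-m/t}}.$$

*Proof.* Let $\Delta$ be the minimum of the left side. We may assume $\Delta>0$. For each such $j$ and each $u\in[0,1]$,

$$\Delta-f(j+u)\le(1-u/t)\,(\Delta-f(j)).$$

Iterating, and using $0\le1-u/t\le e^{-u/t}$, gives $\Delta-f(m)\le e^{-m/t}\Delta$. ∎

**Proposition 8.** For every real $t\ge1$, there are integers $1\le M\le N$ and $0\le j<\sqrt{tN}$ with

$$f_M(j)+t\,\mathrm H(Z\mid V^j)\le A_N+t\,(h_N+3A_N/N). \tag{3}$$

*Proof.* Put $m=\sqrt{tN}$ and $x=m/t=N/m$. Let $\Phi+th_N$ be the minimum of the left side of (3). The affine bound of Lemma 6 also holds for the linear interpolation of $f_M$. Lemmas 6 and 7 therefore give, for every $M\le N$,

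$$\Phi\le t(h_M-h_N)+\frac{A_{M-1}+m\,a_M}{1-e^{-x}}. \tag{4}$$

Put $q=1-1/m$, with $0^0=1$. Average (4) over $M\in\{1,\dots,N\}$ with probabilities

$$p_M=\frac{q^{N-M}}{m(1-q^N)}.$$

These are nondecreasing in $M$, so $\Pr[M<s]\le s/N$. Hence

$$\mathbb E(h_M-h_N)=\sum_{s=1}^N\delta_s\Pr[M<s]\le A_N/N.$$

The coefficient of $a_s$ in $\mathbb E(A_{M-1}+ma_M)$ is

$$\Pr[M>s]+mp_s=\frac{(1-q^{N-s})+q^{N-s}}{1-q^N}\le\frac1{1-e^{-x}}.$$

Thus $\Phi\le A_N\big(t/N+(1-e^{-x})^{-2}\big)$.

Finally, put $u=1+x/2+x^2/6$, so that $e^x-1\ge xu$. We have $u\ge1$ and $u-x\ge5/8$, which imply $2xu+1\le2u^2$. Therefore

$$(1-e^{-x})^{-2}\le\Big(1+\frac1{xu}\Big)^2=1+\frac{2xu+1}{x^2u^2}\le1+\frac2{x^2}=1+\frac{2t}N .\qquad∎$$

### A.2 The area is achievable and the threshold is 2

*Proof of Theorem 1(a).* The set of achievable (rate, loss) pairs is convex and compact (Witsenhausen and Wyner, 1975). Indeed, both coordinates are averages of continuous functions of the posterior of $Z^N$ given $W$, and the only constraint is that these posteriors average to the law of $Z^N$.

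Suppose this set contains no pair that is coordinatewise at most $(A_N,\ h_N+3A_N/N)$. Strict separation from this quadrant gives a linear functional with nonnegative coefficients, and by compactness we can make both coefficients positive. So for some $t>0$, every summary satisfies

$$\text{rate}+t\cdot\text{loss}>A_N+t(h_N+3A_N/N).$$

For $t\ge1$ this contradicts Proposition 8. For $t<1$ the constant summary contradicts it, because $h_0-h_N\le A_N$. ∎

*Proof of Theorem 1(b).* For $M$ uniform on $\{1,\dots,N\}$, both $h_M-h_N$ and $a_M$ have mean at most $A_N/N$. Fix $M$ with $h_M-h_N+a_M\le2A_N/N$, and let $j=\lceil N/(c-2)\rceil-1$.

By Lemma 6, the rate of $V^j$ is at most $A_N+2A_N/(c-2)$. Since the $V_r$ are exchangeable, its loss is

$$\mathrm H(V_{j+1}\mid V^j)\le\frac{\mathrm H(V^{j+1})}{j+1}\le h_M+a_M+\frac{A_N}{j+1}\le h_N+\frac{cA_N}{N}.\qquad∎$$

*Proof of Theorem 1(c).* Let $\theta$ be a *lookup table* of $K$ independent uniform $b$-bit strings, and let $Z=(i,\theta_i)$ for a uniform index $i$. Then $h_m=\log K+b(1-1/K)^m$. For fixed $N$ and $K\to\infty$,

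$$A_N\sim\frac{bN(N+1)}{2K},\qquad h_0-h_N\sim\frac{bN}{K}\sim\frac{2A_N}{N+1}.$$

The entries are independent, so every summary satisfies

$$\mathrm I(W;Z^N)\ge \mathrm I(W;\theta)\ge\sum_i \mathrm I(W;\theta_i)=K\big(h_0-\mathrm H(Z\mid W)\big).$$

Loss at most $h_N+cA_N/N$ therefore forces rate at least $KA_N\big(\frac2{N+1}-\frac cN-o(1)\big)$. This exceeds $CA_N$ for large $K$. ∎

### A.3 From rates to epiplexity

For any assignment of programs $Q=Q_\theta$, the Kraft and Gibbs inequalities give

$$\mathbb E|Q|\ge \mathrm H(Q),\qquad \mathbb E L_\theta(Q)\ge \mathrm H(Z\mid Q). \tag{5}$$

In particular, for every side string and every $T$,

$$\mathbb E\,\mathrm{MDL}_T(N)\ge \mathrm H(Z^N)=A_N+Nh_N. \tag{6}$$

**Lemma 9.** If $n<N$ and $\mathbb E\,\mathrm{MDL}_T(n)\le nh_N+\beta$, then

$$\mathbb E\,\mathrm S_T(n)\le\frac{N\beta-nA_N}{N-n}.$$

*Proof.* The minimizer at $n$ is a candidate at $N$, so $(N-n)\,\mathrm S_T(n)\le N\,\mathrm{MDL}_T(n)-n\,\mathrm{MDL}_T(N)$. Take expectations and use (6). ∎

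**Lemma 10.** Let $W$ be a summary with $\mathrm I(W;\theta)\le R$. For some side string,

$$\mathbb E\,\mathrm{MDL}_\infty(n)\le R+\log(R+1)+n\,\mathrm H(Z\mid W)+O(1).$$

*Proof.* The strong functional representation lemma (Li and El Gamal, 2018) realizes the law of $(\theta,W)$ with $W$ a function of $(\theta,\omega)$, where $\omega$ is independent of $\theta$ and $\mathrm H(W\mid\omega)\le R+\log(R+1)+4$.

To each value of $W$, attach the predictor $\Pr[Z=\cdot\mid W]$. Fix a value of $\omega$ for which the entropy of $W$ plus $n$ times the mean loss is at most its average over $\omega$. The side string lists a Shannon code for $W$, together with dyadic approximations of the predictors that add at most $1/n$ to the loss. The program is a fixed decoder followed by a codeword. ∎

*Proof of Theorem 2.* By data processing, $\mathrm I(W;\theta)$ is at most the rate of $W$. Theorem 1(a) and Lemma 10 thus give $\beta=A_N(1+3n/N)+O(\log(A_N+2))$, and Lemma 9 gives the upper bound.

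For the lower bound, let $K=N+1$ and let $\theta$ be uniform in $\mathbb F_{2^b}^K$. With probability $p$, an example reveals $\theta$. Otherwise it is an equation $E=(v,\langle v,\theta\rangle)$ with $v$ uniform. A flag indicates which case occurred. Choose a dyadic $p<1$ slightly above $(N+1-n)/(nN)$. Then $\rho=p+(1-p)/K$ satisfies $n\rho>1$. Let $b\to\infty$.

With probability $1-o(1)$, $K$ random vectors are linearly independent. Hence for $m\le K$,

$$I_m:=\mathrm I(\theta;Z^m)=b\big(K-(1-p)^m(K-m)\big)+o(b).$$

It follows that

$$A_N=I_N-N(I_{N+1}-I_N)=Kb\big(1-(1-p)^N\big)+o(b)\le Kb\min\{1,Np\}+o(b).$$

Let $Q$ be the minimizer at $n$. For $K$ independently drawn equations we have $\mathrm H(E^K)=K\,\mathrm H(E)-o(b)$. So

$$K\,\mathrm I(Q;E)\le \mathrm I(Q;E^K)+o(b)\le \mathrm H(Q)+o(b).$$

This gives $\mathrm I(Q;Z)\le\rho\,\mathrm H(Q)+o(b)$, whereas $\mathrm I(\theta;Z)=\rho Kb+o(b)$.

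A program that stores $\theta$ has length $Kb+o(b)$ and represents $P_\theta$ exactly. Comparing $Q$ with this program and using (5),

$$\mathrm H(Q)+n\rho\big(Kb-\mathrm H(Q)\big)\le Kb+o(b).$$

Since $n\rho>1$, we get $\mathbb E|Q|\ge \mathrm H(Q)\ge Kb-o(b)$. Dividing by $A_N$ proves the claim. ∎

### A.4 The averaged comparison

*Proof of Theorem 3.* Put $I_t=\mathrm I(\theta;Z^t)$. Then

$$\frac{A_t}{t(t+1)}=\frac{I_t}t-\frac{I_{t+1}}{t+1},\qquad \Pr[\lfloor\tau\rfloor=t]=\frac n{t(t+1)}\quad(t\ge n).$$

Since $I_t$ is bounded, the sum telescopes to $\bar A=I_n$.

For fixed $\theta$, let $F(t)=\mathrm{MDL}_\infty(t)-t\,\mathrm H(P_\theta)$. This function is continuous and piecewise linear, and $(F(t)/t)'=-\mathrm S_\infty(t)/t^2$ almost everywhere. Also $F(t)/t\to0$, because dyadic models approximate $P_\theta$. Integrating gives $\mathbb E_\tau \mathrm S_\infty(\tau)=F(n)$.

The lower bound $\mathbb EF(n)\ge I_n$ is (6). For the upper bound, the summary $W=Z^j$ has $\mathrm I(W;\theta)=I_j$ and loss $\mathrm H(Z\mid\theta)+I_{j+1}-I_j$. Choose $j$ by Lemma 7 with $f(j)=I_j$ and $t=m=n$, and apply Lemma 10.

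For sharpness, first let all examples equal one uniform $b$-bit string. Then $I_n=b$ and $F(n)\le b+O(\log b)$. Next take the lookup table with $K=n$. Here (5) gives

$$\mathbb EF(n)\ge \mathrm H(Q)+\sum_i \mathrm H(\theta_i\mid Q)\ge nb,\qquad\text{while}\qquad I_n=nb\big(1-(1-1/n)^n\big).$$

Let $b$ and $n$ grow. ∎

### A.5 One-way functions create a linear gap

*Proof of Theorem 4.* We use the source (2). Put $N=2n$, let $d$ be the least power of two above $(n\lambda)^4\lambda^k$, and let the tag length be $g=\lceil10d\lambda/n\rceil$. An example has

$$\sigma=\log d+2(d-1)\ell+\lambda\ell+g=O(d\lambda)$$

bits. These choices give $N^2\ell=o(g)$ and $d\lambda=(0.1+o(1))\,ng$. We call row $i$ together with column $i$ the *cross* of $i$.

**The learner.** The learner predicts uniformly until it has seen two different indices. From then on it can recover the string $s$ of every past example, because an example with index $i$ contains $\theta_{ji}\oplus s$ and an example with index $j\ne i$ contains $\theta_{ji}$. The posterior on $\theta$ is then uniform over the tables that agree with the observed crosses. The learner outputs the corresponding Bayes predictor.

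This predictor is easy to sample. To evaluate it, recover $s$ from a known entry of the column, and then check the other known entries and the tag. If $r_i\ge1$ entries of cross $i$ are known, a consistent example with index $i$ has loss $\sigma-g-(r_i-1)\ell$.

After $t$ distinct indices, $r_i=2t$ for an unseen index and $r_i=2(d-1)$ for a seen one. The mean of $r_i$ is thus at most $4t$. The first $m\ge1$ indices all coincide with probability $d^{1-m}$. Hence $L_0=\sigma$, and for $1\le m\le N$,

$$\sigma-g-4N\ell\le L_m\le\sigma-g+g\,d^{1-m}.$$

It follows that

$$\widehat A_N\le(2+o(1))\,g,\qquad L_0-L_N=(1+o(1))\,g. \tag{7}$$

Moreover $L_N-h_N\le\sigma d^{1-N}\le1/N$ for large $\lambda$, so the learner is accurate at $N$.

**The optimal model has large gain.** Define the *gain* of $Q$ as $\sigma-L_\theta(Q)$. Consider the model that stores row $1$. It is uniform on everything except the tag. When $i\ne1$, it recovers $s$ using $\theta_{1i}$ and sets the tag to $G(Bs)$. When $i=1$, its tag is uniform.

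This model runs in some polynomial time $T_0$ and has gain $(1-1/d)g$. Its length is at most $d\ell+\lambda^k+O(\log\lambda)=(0.4+o(1))\,ng$. Therefore, for $T\ge T_0$ and every $\theta$, the minimizer at $n$ has gain at least $(0.6-o(1))g$. By (7), its loss is at most $(L_0+L_N)/2$.

**Short programs know little about most crosses.** Let $Q=Q_\theta$ be any assignment of $T$-time models, and put $R=\mathbb E|Q|$. Let $\kappa=\kappa(Q,i)$ be the KL divergence from uniform of the conditional law of cross $i$ given $Q$.

Each entry of the table lies in exactly two crosses. Shearer's inequality therefore gives $\sum_i \mathrm H(\text{cross }i\mid Q)\ge2\,\mathrm H(\theta\mid Q)$. Since $\theta$ is uniform, this and (5) give

$$\mathbb E\kappa\le2\,\mathrm H(Q)/d\le2R/d. \tag{8}$$

**Large gains are rare.** Condition on $Q$ and $i$, and put $Y=\sigma+\log Q(Z)$. We claim that

$$\Pr[Y\ge2\lambda]\le(\kappa+1)/\lambda+\mathrm{negl}(\lambda). \tag{9}$$

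Let $\rho$ be the density of the cross with respect to the uniform law. The negative part of $\log\rho$ has mean at most $1$, so its positive part has mean at most $\kappa+1$. The event $\rho>2^\lambda$ thus has probability at most $(\kappa+1)/\lambda$. Discard this event.

Let $x$ consist of the row and the masked column, and let $\mu(x,s)$ be the subprobability measure that remains. The map from (cross, $s$) to $(x,s)$ is a bijection, so $\mu$ is at most $2^\lambda$ times the uniform measure. In particular,

$$\sum_x\max_s\mu(x,s)\le2^{\lambda-\ell}=2^{-3\lambda}.$$

We now make two replacements.

1. Replace $Bs$ by an independent uniform seed. By the leftover hash lemma (Håstad et al., 1999), if no value of $s$ has probability above $\pi$, then $(B,Bs)$ is within total variation $\sqrt{2^\lambda\pi}$ of uniform. Apply this for each $x$ and use Cauchy–Schwarz. The measure of any event changes by at most $\sqrt{2^\lambda\cdot2^{-3\lambda}}=2^{-\lambda}$.

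2. Replace the tag by a uniform string. For fixed $(Q,i,x,B)$, the test $Y\ge2\lambda$ is a polynomial-size circuit in the tag, since the machine reads at most $T$ bits of its program and side string. By Fact 1 the change is negligible, uniformly in the fixed values and the side string.

After both replacements, every example has measure at most $2^\lambda d\,2^{-\sigma}$. At most $2^{\sigma-2\lambda}$ examples have $Y\ge2\lambda$, so their total measure is at most $d\,2^{-\lambda}$. This proves (9).

**Gains beyond the tag are small.** Keep the same conditioning, and let $\mathbb E_0$ denote expectation when the cross is instead uniform. Under this law, every example has probability at most $d\,2^{g-\sigma}$, so $\mathbb E_0\,2^{Y-g}\le d$. The Gibbs variational inequality gives

$$\mathbb E(Y-g)_+\le\kappa+\log\mathbb E_0\,2^{(Y-g)_+}\le\kappa+\log(1+d). \tag{10}$$

**Combining the bounds.** Pointwise, $Y\le2\lambda+g\,\mathbf 1\{Y\ge2\lambda\}+(Y-g)_+$. By (8), (9) and (10), the mean gain is at most

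$$o(g)+(1+o(1))\,\frac{2R}{d\lambda}\,g .$$

If the mean loss is at most $(L_0+L_N)/2$, then the mean gain is at least $(1/2-o(1))g$. Hence

$$R\ge(1/4-o(1))\,d\lambda=(1/40-o(1))\,ng.$$

By (7), $n(\widehat A_N+\lambda)/100\le(1/50+o(1))\,ng$. This proves both lower bounds.

**Optimality.** For any learner accurate at $N=2n$,

$$L_0-h_N\le\sum_{m<N}(L_m-h_N)\le\widehat A_N+1.$$

Using $Q_0$ as a candidate, apply Lemma 9 with $\beta=|Q_0|+n(\widehat A_N+1)$. ∎

### A.6 Distillation is efficient without one-way functions

*Proof of Theorem 5.* Let $N=2n$, and take $M$ and $j$ from Proposition 8 with $t=n$. Both are at most $2n$. We implement the teacher, the student and the code with polynomial-size circuits.

**Teacher.** Apply Fact 2 to the pair $(Z^M,Z)$, and let $\widetilde V$ consist of $j$ independent runs of the resulting circuit on $Z^M$. The law of $(\theta,\widetilde V,Z)$ is within total variation $j\eta$ of the law of $(\theta,V^j,Z)$. All these variables have polynomially many bits. By continuity of entropy, a small enough inverse polynomial $\eta$ gives

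$$\mathrm I(\widetilde V;\theta)+n\,\mathrm H(Z\mid\widetilde V)\le\tfrac52A_N+nh_N+1. \tag{11}$$

**Student.** The pair $(\widetilde V,Z)$ is efficiently samplable. For each bit of $Z$, apply Fact 2 with error $\gamma^2$ to sample that bit given $\widetilde V$ and the preceding bits. Here $\gamma\le1/4$ is a dyadic inverse polynomial.

Estimate the probability that this sampler outputs $1$ by running it repeatedly. By Hoeffding's inequality and a union bound over inputs, some fixed polynomial-length choice of coins gives a dyadic estimate $\hat p$ that is accurate to $\gamma^2$ on every input. If $p$ is the true conditional probability of the bit, then $\mathbb E|p-\hat p|\le2\gamma^2$.

Predict the bit with probability $r=\gamma+(1-2\gamma)\hat p$. Then

$$\ln(p/r)\le(p-r)/r\le|p-\hat p|/\gamma+4\gamma,$$

and the same bound holds for the complementary outcome. The expected excess loss is therefore $O(\gamma)$ per bit.

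For small enough $\gamma$, we obtain autoregressive models $Q_v$ that can be sampled and evaluated exactly in polynomial time. Their losses are polynomially bounded, and

$$\mathbb E L_\theta(Q_{\widetilde V})\le \mathrm H(Z\mid\widetilde V)+1/n. \tag{12}$$

**Code.** Let $\nu$ be the marginal law of $\widetilde V$, and define

$$\Psi(\theta)=-\log\mathbb E_{v\sim\nu}\,2^{-nL_\theta(Q_v)}.$$

The Gibbs variational inequality gives $\mathbb E\Psi\le \mathrm I(\widetilde V;\theta)+n\,\mathbb EL_\theta(Q_{\widetilde V})$. By (11) and (12), $\mathbb E\Psi\le\frac52A_N+nh_N+2$.

Group the values $v$ according to $\lceil nL_\theta(Q_v)\rceil$. There are polynomially many groups. So for each $\theta$, some group has $\nu$-mass $\pi>0$ and satisfies

$$nL_\theta(Q_v)+\log(1/\pi)\le\Psi(\theta)+O(\log\lambda)$$

for all of its members.

Let $C$ be a circuit that samples $\nu$ from $u$ random bits. For uniform $y,y'\in\mathbb F_{2^u}$, the values $C(yx+y')$ with $x\in\mathbb F_{2^u}$ are pairwise independent with law $\nu$. List them in a fixed order of $x$. Let $J$ be the position of the first one that lies in the chosen group, and put $J=2^u$ if there is none.

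Chebyshev's inequality gives $\Pr[J>m]\le1/(m\pi)$ for every integer $m\ge1$. Hence $\mathbb E\log J\le\log(1/\pi)+O(1)$.

The program specifies $J$. If no listed value lies in the group, it specifies $u$ suitable input bits for $C$ instead. In both cases its length is at most $\log J+O(\log\lambda)$, and it runs in a fixed polynomial time $T_0$.

Fix $y,y'$ by averaging over $\theta$, and place them in the side string together with the field and the circuits. Then for all $T\ge T_0$,

$$\mathbb E\,\mathrm{MDL}_T(n)\le nh_N+\tfrac52A_N+O(\log\lambda).$$

Lemma 9 now gives $\mathbb E\,\mathrm S_T(n)\le4A_{2n}+O(\log\lambda)$. ∎
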